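# Online Change-Point Detection with Long Sliding Windows: The Exact Miss Exponent and the Asymptotic Optimality of Pearson Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how unlikely a sliding-window detector can make it to miss a change between two unknown distributions. Observations are independent, and the average run length must be at least $\gamma$ under every i.i.d. law. The window length $w$ tends to infinity, with $L=\log(\gamma/w)\to\infty$ and $L=o(w)$. For every fixed pair $P\ne Q$ that is not mutually singular, and a sufficiently long pre-change stream, the smallest miss probability is
$$\exp\Big\{-\big(\mathcal A(P,Q)+o(1)\big)\sqrt{w^3/(24L)}\Big\}.$$
Here $\mathcal A$ is the least Kullback–Leibler cost of moving from $P$ to $Q$ at unit Fisher–Rao speed. One closed-form detector attains this value for all pairs. It is a linearly weighted Pearson statistic in a dense reproducing kernel Hilbert space (RKHS) with bounded kernel. Among all statistics that compare two adjacent unordered windows of proportional lengths $n$ and $m$, the square root becomes $\sqrt{nm(n+m)/(8L)}$, and the ordinary RKHS Pearson statistic is optimal. The maximum mean discrepancy with a fixed kernel can lose an arbitrarily large factor in the exponent. The constant $\mathcal A$ also governs detectors with unlimited memory that must tolerate slow drift.

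## 1 Introduction

Online change-point detection (CPD) seeks to raise an alarm soon after the law of a data stream changes, while keeping false alarms rare. For known laws, the optimal mean delay is classical (Lorden, 1971; Lai, 1998). For unknown laws, a common design slides a window along the stream and tests whether its contents are homogeneous. Typical statistics are the maximum mean discrepancy (MMD) (Gretton et al., 2012), kernel Fisher discriminants (Harchaoui et al., 2008), and estimates of the Pearson divergence (Liu et al., 2013).

Such a detector can lose a change altogether. Once the window holds only post-change data, it is back under a null hypothesis, and the next alarm is as rare as a false one. The probability of this event is therefore a basic measure of reliability.

Our starting point is Anonymous (2027), which analyzes the regularized RKHS Pearson statistic on a reference window of length $n$ and a test window of length $m$. It bounds the delay tail for delays below $m$, using the miss probability of a single window. Its Pearson bound has error terms that its MMD bound lacks, and it gives no lower bound. This leaves open how small the miss probability can be, and whether the Pearson divergence is the right statistic.

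Other work does not settle these questions. Kalinke & Gavioli-Akilagun (2025), Saha & Ramdas (2026), and Bhattacharyya & Ramdas (2026) obtain optimal rates or first-order constants for the typical delay with unknown laws and no fixed window. Tajer & Heydari (2026) maximize the probability of timely detection for known laws. Universal error exponents are known for a single test (Hoeffding, 1965; Gutman, 1989), and for a single two-sample test at a fixed level MMD is already optimal (Zhu et al., 2021). Hagrass et al. (2024) show that spectral regularization improves separation rates, again for a single test.

The sliding problem has a different answer, because a change is missed only if the whole trajectory avoids the alarm region. For the optimal detectors, the likeliest way to do so is to imitate a gradual drift from $P$ to $Q$ that lasts for many windows. The false-alarm constraint forces every detector to ignore drifts below a certain Fisher–Rao speed. A Pearson statistic measures exactly this speed.

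Our contributions, for fixed $P,Q$ and under the assumptions of Section 2, are as follows:

- **False-alarm calibration.** We give an explicit distribution-free threshold, valid for all sufficiently large windows, whose leading term depends on neither the kernel nor the regularization.
- **The optimal delay tail.** We find its exact exponent on the time scale $\sqrt{w^3/L}$, among all window detectors and among all two-window detectors. Pearson statistics attain both optima for every pair of laws. We also identify the marginal laws of the data given a miss.
- **Comparison with other detectors.** Fixed-kernel MMD can be arbitrarily inefficient. When slow drift must be tolerated, unlimited memory does not improve on the Pearson exponent.

## 2 Online CPD with RKHS Pearson Statistics

### 2.1 Problem statement

Let $Z_1,Z_2,\dots$ be independent observations in a separable metric space $\mathcal X$, with law $P$ up to time $t_0$ and law $Q\neq P$ afterwards. A *window detector* is a measurable set $\Omega\subset\mathcal X^w$. It raises an alarm at time $t\ge w$ if $(Z_{t-w+1},\dots,Z_t)\in\Omega$. Let $T$ be the first alarm time and $D=(T-t_0)_+$ the delay. We consider two classes.

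- $\mathcal C(w,\gamma)$ contains the window detectors whose average run length (ARL) satisfies $\mathbb E\,T\ge\gamma$ under every i.i.d. law.
- $\mathcal C(n,m,\gamma)$, with $n+m=w$, is the subclass for which $\Omega$ is invariant under permutations of the first $n$ coordinates and of the last $m$ coordinates.

The second class allows any discrepancy between the empirical distributions of two adjacent windows, with any threshold computed from those two distributions.

**Assumption 2.1 (Long windows).** *We have $w\to\infty$, $L:=\log(\gamma/w)\to\infty$ and $L/w\to0$. For two-window detectors, $n/w\to\theta\in(0,1)$.*

Thus the ARL may be anything from barely superlinear to barely subexponential in $w$.

### 2.2 Weighted RKHS Pearson statistics

**Assumption 2.2 (Kernel).** *The kernel $k$ is fixed, continuous and positive definite, with $k(z,z)\le K$. Its RKHS $\mathcal H_k$ is dense in $L^2(M)$ for every probability measure $M$.*

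The Gaussian kernel on Euclidean space satisfies this assumption (Steinwart & Christmann, 2008). Given weights $a_i$ and $b_i\ge 0$, and $\rho>0$, define
$$S_t=\sup_{h\in\mathcal H_k}\Big\{\frac1w\sum_{i=1}^w\Big[a_ih(Z_{t-w+i})-\frac{b_i}2h(Z_{t-w+i})^2\Big]-\frac\rho2\|h\|_{\mathcal H_k}^2\Big\}.\tag{1}$$
Completing the square gives $S_t=\frac12\langle\hat\Delta_t,(\hat T_t+\rho I)^{-1}\hat\Delta_t\rangle$, where, with $k_j=k(\cdot,Z_j)$,
$$\hat\Delta_t=\frac1w\sum_ia_ik_{t-w+i},\qquad \hat T_t=\frac1w\sum_ib_i\,k_{t-w+i}\otimes k_{t-w+i}.$$
The detector raises an alarm when $S_t>\nu$. We use two sets of weights.

- **Two-window weights.** Take $(a_i,b_i)=(-\sqrt{m/n},\,w/n)$ for $i\le n$ and $(\sqrt{n/m},\,0)$ for $i>n$. Then $S_t=(nm/w^2)\hat\chi^2_\rho$, where $\hat\chi_\rho^2$ is the statistic of Anonymous (2027).
- **Linear weights.** Take $a_i=(i-\frac{w+1}2)\sqrt{12/(w^2-1)}$ and $b_i=1$. This is a kernel version of the trend test of Cochran (1954) and Armitage (1955).

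In both cases the weights are bounded, $a_i$ is nondecreasing, $\sum a_i=0$, and $\sum a_i^2=\sum b_i=w$. Put $c=w^{-2}\sum_i ia_i$. Each class is paired with a set of weights and a time scale $N$.

| Class | Weights | $c^2$ | $N$ |
|---|---|---|---|
| $\mathcal C(w,\gamma)$ | linear | $(1-w^{-2})/12$ | $\sqrt{w^3/(24L)}$ |
| $\mathcal C(n,m,\gamma)$ | two-window | $nm/(4w^2)$ | $\sqrt{nmw/(8L)}$ |

In both rows,
$$cw/N=(1+o(1))\sqrt{2L/w}\to0.\tag{2}$$

### 2.3 The cost of a gradual change

For laws with densities $f,f'$, let $H(\mu,\mu')=2\|\sqrt f-\sqrt{f'}\|_2$. This multiple of the Hellinger distance induces the Fisher–Rao length. A path $(\mu_t)_{t\in\mathbb R}$ of laws is *admissible* if $H(\mu_s,\mu_t)\le|s-t|$ for all $s,t$. Set $\pi_t=P$ for $t\le0$ and $\pi_t=Q$ for $t>0$. For $x\in(0,\infty]$, define
$$J_x(\mu)=\int_{-\infty}^x\mathrm{KL}(\mu_t\|\pi_t)\,dt,\qquad \mathcal A_x(P,Q)=\inf_{\mu\text{ admissible}}J_x(\mu),\qquad\mathcal A=\mathcal A_\infty.\tag{3}$$
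This convex program involves only $P$, $Q$ and $x$.

**Proposition 2.1.**

(a) *$\mathcal A\ge H(P,Q)^3/48$. Moreover, $\mathcal A_x$ is finite if and only if $P$ and $Q$ are not mutually singular.*

(b) *For Bernoulli laws with parameters $0<p<q<1$, writing $\mathrm{kl}$ for the binary divergence,*
$$\mathcal A=\int_p^q\frac{\min\{\mathrm{kl}(u\|p),\mathrm{kl}(u\|q)\}}{\sqrt{u(1-u)}}\,du.$$

(c) *If $dQ/dP=1+sg$ for a fixed bounded $g$ with $P(g)=0$ and $P(g^2)=1$, then $\mathcal A\sim s^3/24$ as $s\downarrow0$.*

All proofs are in Appendix A.

## 3 False-Alarm Control

We let the regularization vanish slowly:
$$\rho\to0,\qquad\rho^4L\to\infty,\qquad\rho^4w/\log\gamma\to\infty.\tag{4}$$
One valid choice is $\rho=\max\{1/L,(\log\gamma)/w\}^{1/5}$. The following bound covers both stationary and slowly drifting streams.

**Theorem 3.1.** *Assume Assumptions 2.1–2.2 and (4), and use either set of weights. Let the $Z_i$ be independent, with laws satisfying $H(\mu_i,\mu_{i+1})\le v\le\rho^2/w$. There is a constant $C$, depending only on $K$ and $\theta$, such that for any set $I$ of $w$ consecutive times,*
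$$\mathbb P\Big(\max_{t\in I}\sqrt{2S_t}>(1+C\rho)\big(cwv+\sqrt{2L/w}\big)\Big)=o(e^{-L}),$$
*uniformly in $I$, $v$ and the laws.*

**Corollary 3.1 (ARL control).** *Under Assumptions 2.1–2.2 and (4), the threshold*
$$\nu=(1+\sqrt\rho)\,L/w\tag{5}$$
*gives $\mathbb E\,T\ge\gamma$ under every i.i.d. law, once $w$ exceeds a value that does not depend on that law.*

## 4 Miss-Detection Probability and Detection Delay

### 4.1 The optimal exponent

We consider change times $t_0$ and deadlines $d$ such that
$$t_0/N\to\infty,\qquad d/N\to x\in(0,\infty],\qquad t_0+d=o(\gamma N).\tag{6}$$
The last condition keeps ordinary false alarms from affecting the exponent. When $x=\infty$, we call $\mathbb P(D>d)$ the *miss probability*. For example, $t_0=d=w^2$ is always allowed.

**Theorem 4.1 (Optimal delay tail).** *Fix any $P\ne Q$ and either row of the table. Assume Assumption 2.1 and (6).*

(i) *Every sequence of detectors in the class, even one designed for this particular pair, satisfies*
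$$\limsup\ -\frac1N\log\mathbb P(D>d)\le\mathcal A_x(P,Q).$$

(ii) *Under Assumption 2.2, the Pearson detector of that row, tuned by (4) and (5), belongs to the class for large $w$ and satisfies*
$$\lim\ -\frac1N\log\mathbb P(D>d)=\mathcal A_x(P,Q).$$

The detector in (ii) does not depend on $P$, $Q$ or $x$. No smoothness, absolute continuity or eigenvalue decay is assumed. For mutually singular laws the limit is $+\infty$.

An analysis of one window at a time cannot give this result. If $P$ and $Q$ are not mutually singular, both dominate $(1-\mathrm{TV}(P,Q))M$ for some law $M$. Each single window then stays silent with probability at least $(1-o(1))(1-\mathrm{TV}(P,Q))^w$. Its exponent is $O(w)$, whereas $N/w\to\infty$.

**Corollary 4.1 (The data given a miss).** *In the setting of Theorem 4.1(ii), suppose $\mathcal A_x<\infty$. Then (3) has a minimizer $\mu^*$, unique on $(-\infty,x)$. For every compact interval $I\subset(-\infty,x)$,*
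$$\int_I\mathrm{TV}\big(\mathrm{Law}(Z_{t_0+\lceil\tau N\rceil}\mid D>d),\ \mu^*_\tau\big)^2\,d\tau\to0.$$

### 4.2 Comparison with MMD

The MMD detector replaces $(\hat T_t+\rho I)^{-1}$ by the identity. It raises an alarm when $\frac12\|\hat\Delta_t\|_{\mathcal H_k}^2>\kappa L/w$. This meets the ARL constraint for large $w$ if $\kappa$ is a sufficiently large constant. Let $\Delta$ be the difference between the mean embeddings of $Q$ and $P$.

**Proposition 4.1.** *Assume Assumptions 2.1–2.2 and (6). For either set of weights and any fixed $\kappa>0$ that meets the ARL constraint, the MMD detector satisfies*
$$\limsup\ -\frac1N\log\mathbb P(D>d)\le\kappa^{-1/2}\,\|\Delta\|_{\mathcal H_k}\,\mathrm{KL}(P\|Q).$$
*If $P$ is uniform on $[0,1]$ and $Q_j$ has density $1+\frac12\cos(2\pi jz)$, the ratio of this bound to $\mathcal A(P,Q_j)$ tends to zero as $j\to\infty$.*

### 4.3 Detectors with unlimited memory

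One reason to discard old data is that the nominal law may drift. Call a stopping time *$(N,\Gamma,\alpha)$-tolerant* if $\mathbb P(T\le\Gamma)\le\alpha$ for every independent stream with $H(\mu_i,\mu_{i+1})\le1/N$. Here $N$ is a free parameter, and no window is imposed.

**Theorem 4.2.** *Let $N\to\infty$, $\alpha\to0$ and $\log(\Gamma/\alpha)=o(N)$. Let $t_0/N\to\infty$, $d/N\to x\in(0,\infty]$ and $t_0+d\le\Gamma$. For every fixed $P\neq Q$, all $(N,\Gamma,\alpha)$-tolerant stopping times satisfy*
$$\limsup\ -\frac1N\log\mathbb P(D>d)\le\mathcal A_x(P,Q).$$
*Under Assumption 2.2, there is a tolerant sliding-window Pearson detector for which the limit equals $\mathcal A_x(P,Q)$ for every $P\neq Q$ and every $x$.*

## 5 Detector-Tuning Guidelines

These guidelines are asymptotic. They concern the delay tail and do not address the typical delay.

**Threshold.** For $\hat\chi^2_\rho$, formula (5) reads $(1+\sqrt\rho)(\frac1n+\frac1m)\log(\gamma/w)$. The finite-sample threshold of Anonymous (2027) is at least $\frac{4K}{\rho}(\frac1n+\frac1m)\log(4\gamma)$. Long windows do not need the factor $K/\rho$.

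**Window lengths.** At fixed $L$, the two-window miss exponent is proportional to $\sqrt{nm(n+m)}$. For a fixed total length it is largest at $n=m$. It keeps growing with the ratio $n/m$ when $m$ is held fixed, so the benefit of a longer reference does not saturate.

**Weights.** Linear weights multiply the miss exponent by $1/\sqrt{3\theta(1-\theta)}\ge2/\sqrt3$. No other processing of the window improves it further.

**Kernel and regularization.** All choices that satisfy Assumption 2.2 and (4) give the same exponent.

## 6 Conclusion and Perspectives

For long windows, the optimal miss exponent is the product of a time scale set by the design and a weighted Fisher–Rao length set by the two laws. Pearson statistics attain it for every pair.

**Finite samples.** Our results are limits for fixed $P$ and $Q$, and we report no experiments. Rates of convergence would require quantitative approximation properties of the kernel.

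**Other regimes.** We do not treat dependent observations, $L$ proportional to $w$, or unbounded ratios between $n$ and $m$.

## A Appendices

### A.1 Tools

The constant $C$ may change from line to line. We write $\mu(h)=\int h\,d\mu$. We use $\mathrm{TV}\le H/2$, $\mathrm{KL}\ge H^2/4$, $\mathrm{KL}\ge2\mathrm{TV}^2$, and the joint convexity of $\mathrm{KL}$ and $H^2$. The Cauchy–Schwarz inequality gives
$$|\mu(h)-\mu'(h)|\le H(\mu,\mu')\max\{\mu(h^2),\mu'(h^2)\}^{1/2}.\tag{7}$$
The tail sums $\sum_{i>j}a_i$ are nonnegative and add up to $cw^2$. Summation by parts therefore gives
$$\Big|\frac1w\sum_ia_iy_i\Big|\le cw\max_i|y_{i+1}-y_i|.\tag{8}$$

We also use three published results.

**(P)** (Pinelis, 1994.) If $V_j$ are independent centered elements of a separable Hilbert space with $\|V_j\|\le B$, then
$$\mathbb P\big(\max_{s\le\ell}\|V_1+\dots+V_s\|\ge y\big)\le2e^{-y^2/(2\ell B^2)}.$$

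**(KR)** (Klein & Rio, 2005.) Let $U=\sup_s\sum_is_i(Z_i)$ over a countable class, where the $Z_i$ are independent, $\mathbb Es_i(Z_i)=0$ and $|s_i|\le B$. Let $V=\sup_s\sum_i\mathbb Es_i(Z_i)^2$. Then
$$\mathbb P(U\ge\mathbb EU+y)\le\exp\{-y^2/(2V+4B\,\mathbb EU+3By)\}.$$

**(LL)** (Lovász local lemma, in the form of Haeupler et al., 2011.) Let $B_j$ be finitely many events determined by independent variables. Suppose each has probability at most $q\le1/8$ and shares variables with at most two others. Let $G$ be any set of indices. Then $\bigcap_{j\in G}B_j^c$ has positive probability. If an event $E$ shares variables with at most two of the $B_j$, $j\in G$, then
$$\mathbb P\Big(E\,\Big|\bigcap_{j\in G}B_j^c\Big)\le(1-2q)^{-2}\,\mathbb P(E).$$

### A.2 Paths

Densities of paths are taken with respect to $R=(P+Q)/2$. To *join* a law $\mu$ to $Q$ at speed $\sigma$ means to follow
$$\cos^2(\sigma s/2)\,\mu+\sin^2(\sigma s/2)\,Q,\qquad0\le s\le\pi/\sigma,$$
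and then stay at $Q$. This path is $\sigma$-Lipschitz, by data processing from the Bernoulli family. By convexity its divergence from $Q$ never exceeds $\mathrm{KL}(\mu\|Q)$, so it costs at most $(\pi/\sigma)\mathrm{KL}(\mu\|Q)$. Joining to $P$ is the same construction in reversed time.

**Proof of Proposition 2.1.** (a) Integrating $\mathrm{KL}\ge H^2/4$ outward from time $0$ gives
$$J_\infty(\mu)\ge\big[H(\mu_0,P)^3+H(\mu_0,Q)^3\big]/12\ge H(P,Q)^3/48.$$
If $J_x(\mu)<\infty$, continuity forces $\mu_0\ll P$ and $\mu_0\ll Q$, so the two laws are not mutually singular. Conversely, take $\mu_0$ proportional to $P\wedge Q$ and join it to both laws.

(b) A path of Bernoulli laws is admissible exactly when it has speed at most one for the length element $ds=du/\sqrt{u(1-u)}$. A path of finite cost comes arbitrarily close to $p$ before time $0$ and to $q$ afterwards. If it is at $u_0$ at time $0$, it therefore costs at least
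$$\Big|\int_p^{u_0}\mathrm{kl}(u\|p)\,ds\Big|+\Big|\int_{u_0}^q\mathrm{kl}(u\|q)\,ds\Big|.$$
Equality holds when both legs are monotone and run at full speed. The best $u_0$ is the point of $(p,q)$ where the integrands cross.

(c) Take $\mu_t=(1+y_tg)P$, with $y_t$ rising from $0$ to $s$ at rate $1-o(1)$ and $y_0=s/2$. This gives $\mathcal A\le(1+o(1))s^3/24$.

Conversely, consider a path of cost $O(s^3)$. Integrating outward from time $t$ shows that $H(\mu_t,\pi_t)^3\le12J_\infty(\mu)$, so $H(\mu_t,P)=O(s)$ uniformly. Hence $y_t=\mu_t(g)$ is $O(s)$, and it is $(1+o(1))$-Lipschitz by (7). The Donsker–Varadhan inequality with test function $(y_t-\pi_t(g))g$ gives $\mathrm{KL}(\mu_t\|\pi_t)\ge(\frac12-o(1))(y_t-\pi_t(g))^2$. The cost is thus at least $(1-o(1))(|y_0|^3+|s-y_0|^3)/6\ge(1-o(1))s^3/24$. ∎

**Lemma A.1 (Approximation).** *Let $\mathcal A_x<\infty$ and $\varepsilon\in(0,1)$. There is an admissible path with $J_x\le\mathcal A_x+\varepsilon$, $J_\infty<\infty$, and $\mu_t=\pi_t$ for large $|t|$, which has the following property. For some $r,C>0$, every interval of length at most $r$ is of one of two types:*

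- *slow: $H(\mu_s,\mu_t)\le\varepsilon|s-t|$ for all $s,t$ in it;*
- *regular: the densities satisfy $f_s\le e^{C|s-t|}f_t$ for all $s,t$ in it.*

*Proof.* We modify a nearly optimal path in four steps. Each adds arbitrarily little to $J_x$.

*Step 1.* The integrand in (3) is integrable, so it is arbitrarily small at suitable remote times. Join the path to $P$ at such a negative time, at speed one. If $x=\infty$, do the same on the right. If $x<\infty$, integrability gives $x'\in(0,x)$ with $(x-x')\mathrm{KL}(\mu_{x'}\|Q)$ arbitrarily small, and we join to $Q$ at $x'$. Now $J_\infty<\infty$, and $\mu_t=\pi_t$ for large $|t|$.

*Step 2.* Run the piece $|t|\le s_0$ more slowly by the factor $\varepsilon/2$. This adds at most $(2/\varepsilon)\int_{-s_0}^{s_0}\mathrm{KL}(\mu_t\|\pi_t)dt$, which vanishes as $s_0\to0$. Now $H(\mu_s,\mu_t)\le\int_s^t\sigma$, for a function $\sigma\le1$ that equals $\varepsilon/2$ near $0$ and vanishes far from $0$.

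*Step 3.* Let $\log Y$ have density $e^{-|y|/\delta}/(2\delta)$, and put $\tilde\mu_t=\mathbb E\mu_{tY}$. Since $\pi_{tY}=\pi_t$, convexity gives $J_x(\tilde\mu)\le\mathbb E[Y^{-1}J_{xY}(\mu)]$. This tends to $J_x(\mu)$ as $\delta\to0$. Likewise $J_\infty(\tilde\mu)<\infty$.

By convexity of $H^2$ and Minkowski's inequality, $\tilde\mu$ has speed at most $\tilde\sigma(t)=(\mathbb E[Y^2\sigma(tY)^2])^{1/2}$. This is at most $(\mathbb EY^2)^{1/2}$, which tends to $1$ as $\delta\to0$. For small fixed $\delta$, dominated convergence gives $\tilde\sigma\le\varepsilon$ near $0$ and near $\pm\infty$. For $s,t$ of the same sign, the form of the density of $\log Y$ gives $\tilde f_s\le e^{|\log(s/t)|/\delta}\tilde f_t$. Dilate time by $(\mathbb EY^2)^{1/2}$ to restore admissibility.

*Step 4.* Join the path to $P$ and $Q$ at speed $\varepsilon$, at remote times well inside the outer slow regions. The line is now covered by three slow and two regular open intervals that overlap. This gives $r$. ∎

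### A.3 Proofs for false-alarm control

**Proof of Theorem 3.1.** The statistics involve fewer than $2w$ consecutive observations. Let $M$ be the law of the first one, $T_M$ its uncentered second-moment operator, and $A=T_M+\rho I$. Write $\|u\|_*=\sup\langle h,u\rangle$, the supremum being over $h$ with $\langle h,Ah\rangle\le1$. Each such $h$ has $\|h\|_\infty^2\le K/\rho$. Since $\mathrm{TV}(\mu_i,M)\le wv\le\rho^2$, it also satisfies $\mu_i(h^2)\le1+K\rho$.

*The operator.* We have $\|\mathbb E\hat T_t-T_M\|_{\rm op}\le K\rho^2$. Apply (P) in the Hilbert–Schmidt norm. It gives $\|\hat T_t-\mathbb E\hat T_t\|_{\rm op}\le\rho^2$ for all $t\in I$, except with probability $2we^{-\rho^4w/C}$. This is $o(e^{-L})$ by (4). Outside this event, $\hat T_t+\rho I\succeq(1-C\rho)A$, so
$$\sqrt{2S_t}\le(1+C\rho)\|\hat\Delta_t\|_*.$$

*The mean.* By (7) and (8), $\|\mathbb E\hat\Delta_t\|_*\le(1+K\rho)cwv$.

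*One time.* Let $G_t=\hat\Delta_t-\mathbb E\hat\Delta_t$ and apply (KR) to $U=w\|G_t\|_*$. Here $B\le C/\sqrt\rho$, $V\le(1+K\rho)w$ and $\mathbb EU\le\sqrt{Kw/\rho}$. Take $y=(1+(K+1)\rho)\sqrt{2Lw}$. By (4), $B\,\mathbb EU$ and $By$ are $o(\rho w)$, and $\mathbb EU=o(\rho y)$. Thus, for large $w$,
$$\mathbb P\big(\|G_t\|_*>(1+C\rho)\sqrt{2L/w}\big)\le e^{-(1+\rho)L}.$$
Use this on a grid of times with spacing $\ell=\lfloor\rho^4w\rfloor$. The total failure probability is at most $C\rho^{-4}e^{-(1+\rho)L}=o(e^{-L})$.

*Between grid points.* Put $V_j=k_j-\mathbb Ek_j$ and $a_0=a_{w+1}=0$. Then
$$w(G_{t+s}-G_t)=\sum_{i=0}^w(a_i-a_{i+1})(V_{t-w+i+1}+\dots+V_{t-w+i+s}),$$
and $\sum|a_i-a_{i+1}|\le C$. Divide the observations into cells of length $\ell$. A sum of at most $\ell$ consecutive $V_j$ is a signed combination of at most three initial partial sums of cells. By (P), all these partial sums have norm at most $\rho^{3/2}\sqrt{Lw}$, except with probability $C\rho^{-4}e^{-L/(8K\rho)}=o(e^{-L})$. Since $\|\cdot\|_*\le\rho^{-1/2}\|\cdot\|_{\mathcal H_k}$, we obtain $\|G_{t+s}-G_t\|_*\le C\rho\sqrt{L/w}$ for $s\le\ell$. Combining the four estimates proves the theorem. ∎

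**Proof of Corollary 3.1.** Take $v=0$. Eventually $(1+C\rho)^2\le1+\sqrt\rho$, so each block of $w$ times contains an alarm with probability $o(w/\gamma)$. A union bound over $\lceil2\gamma/w\rceil$ blocks gives $\mathbb P(T\ge2\gamma)\to1$, uniformly in the law. ∎

### A.4 The delay tail of Pearson detectors

From here on, $P_i$ denotes the true law of $Z_i$, and $F=\{T>t_0+d\}=\{D>d\}$.

**Lemma A.2.** *Assume Assumption 2.2, and use either set of weights, with $n/w\to\theta\in(0,1)$ in the two-window case. Let $w\to\infty$, $N/w\to\infty$, $\rho\to0$ and $\sqrt{2\nu}\sim cw/N$. If $t_0/N\to\infty$ and $d/N\to x$, then $\liminf-N^{-1}\log\mathbb P(F)\ge\mathcal A_x$.*

*Proof.* Pass to a subsequence along which $-N^{-1}\log\mathbb P(F)$ tends to a finite limit $a$. We must show that $a\ge\mathcal A_x$.

*Conditioning.* Following Csiszár (1984), let $\lambda_i$ be the law of $Z_i$ given $F$. Relative entropy with respect to a product measure is superadditive, so
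$$\sum_{i\le t_0+d}\mathrm{KL}(\lambda_i\|P_i)\le\mathrm{KL}\big(\mathbb P(\cdot\mid F)\,\|\,\mathbb P\big)=-\log\mathbb P(F).\tag{9}$$
Put $\mu^w_\tau=\lambda_{t_0+\lceil\tau N\rceil}$. Since $\mathrm{KL}(\cdot\|R)\le\mathrm{KL}(\cdot\|\pi_\tau)+\log2$, the densities of these paths are uniformly integrable on $I\times\mathcal X$, for each compact $I\subset(-\infty,x)$. By the Dunford–Pettis theorem and a diagonal argument, a subsequence converges weakly in every $L^1(I\times\mathcal X)$. The limit $f_\tau$ is the density of a law $\mu_\tau$ for almost every $\tau$. Weak lower semicontinuity of relative entropy and (9) give $J_x(\mu)\le a$.

*The speed constraint.* Fix $h\in\mathcal H_k$ and put $\zeta=\sqrt{2\nu}$. On $F$ we have $S_t\le\zeta^2/2$ for $w\le t\le t_0+d$. Insert $\zeta h$ in (1) and take the conditional expectation:
$$\frac2{\zeta w}\sum_ia_i\lambda_{t-w+i}(h)-\frac1w\sum_ib_i\lambda_{t-w+i}(h^2)\le1+\rho\|h\|_{\mathcal H_k}^2.$$
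Let $\varphi\ge0$ be smooth, with compact support in $(-\infty,x)$. Multiply by $N^{-1}\varphi((t-t_0)/N)$ and sum over $t$. With $\tau=(j-t_0)/N$, the coefficient of $\lambda_j(h)/N$ is
$$\frac2{\zeta w}\sum_ia_i\varphi\Big(\tau+\frac{w-i}N\Big)=\frac2\zeta\Big[-\frac{cw}N\varphi'(\tau)+O\Big(\frac{w^2}{N^2}\Big)\Big]=-2\varphi'(\tau)+o(1).$$
The coefficient of $\lambda_j(h^2)/N$ is $-\varphi(\tau)+o(1)$. Both errors are uniform and vanish outside a compact set. In the limit,
$$-2\int\varphi'(\tau)\mu_\tau(h)\,d\tau-\int\varphi(\tau)\mu_\tau(h^2)\,d\tau\le\int\varphi.\tag{10}$$
The left side is continuous in $h\in L^2(\int_{\operatorname{supp}\varphi}\mu_\tau d\tau)$. By Assumption 2.2, (10) therefore holds for every bounded measurable $h$.

*Admissibility.* Convolve $f$ in time with a smooth, compactly supported probability density, and call the result $g$. By (10), for all bounded $h$,
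$$2R(h\,\partial_\tau g_\tau)-R(h^2g_\tau)\le1.$$
Take $h=\partial_\tau g_\tau/(g_\tau+\eta)$ with $\eta>0$, restricted to sets on which it is bounded. This gives $R((\partial_\tau g_\tau)^2/(g_\tau+\eta))\le1$. Hence $\sqrt{g_\tau+\eta}$ is $\frac12$-Lipschitz in $L^2(R)$, and so is $\sqrt{g_\tau}$.

As the mollifier shrinks, $g_\tau\to f_\tau$ in $L^1(R)$ for almost every $\tau$. So $\mu$ agrees almost everywhere on $(-\infty,x)$ with an admissible path, and $a\ge J_x(\mu)\ge\mathcal A_x$. ∎

### A.5 The lower bound for all window detectors

Call $\{jw,\dots,(j+1)w-1\}$, $j\ge1$, a *block* of times. Let $q_M$ be the probability of an alarm in a given block under the i.i.d. law $M$. Alternate blocks are independent, so $\mathbb E\,T\le2w/q_M$. Every detector in $\mathcal C(w,\gamma)$ therefore satisfies
$$q_M\le2w/\gamma=2e^{-L}\quad\text{for all }M.\tag{11}$$

Part (b) of the next lemma, and the method of its proof, are due to Han & Niles-Weed (2024).

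**Lemma A.3.** *Let $\mu_1,\dots,\mu_W$ have average $M$. Put $r_i=d\mu_i/dM$ and $\chi=W^{-1}\sum_iM((r_i-1)^2)$.*

(a) *If $H(\mu_i,\mu_{i+1})\le v$ for all $i$, then $\chi\le W^2v^2$.*

(b) *If $\chi<1$, a uniformly permuted sample from $\bigotimes\mu_i$ is within total variation distance $\sqrt{\chi/(1-\chi)}$ of $M^{\otimes W}$.*

*Proof.* (a) The $r_i$ average to one pointwise. Hence $|\sqrt{r_i}-1|\le U:=\sum_j|\sqrt{r_{j+1}}-\sqrt{r_j}|$, and the average of $(\sqrt{r_i}+1)^2$ is at most $4$. Thus $\chi\le4M(U^2)\le W^2v^2$.

(b) Let $G_{ij}=M((r_i-1)(r_j-1))$. This matrix is positive semidefinite, with zero row sums and trace $W\chi$. The density of the permuted sample with respect to $M^{\otimes W}$ has second moment $\operatorname{per}(1+G_{ij})/W!$, where $\operatorname{per}$ is the permanent.

Take independent circular complex Gaussians $\xi_0$ of variance one and $(\xi_i)_{i\le W}$ of covariance $G$. Then $\sum_{i\ge1}\xi_i=0$. Put $Y=W^{-1}\sum_{i\ge1}|\xi_i|^2$. Wick's formula, the AM–GM inequality and $\mathbb E|\xi_0|^{2j}=j!$ give
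$$\operatorname{per}(1+G_{ij})=\mathbb E\prod_{i=1}^W|\xi_0+\xi_i|^2\le\mathbb E(|\xi_0|^2+Y)^W\le W!\,\mathbb Ee^Y=\frac{W!}{\det(I-G/W)}\le\frac{W!}{1-\chi}.$$
The density therefore has variance at most $\chi/(1-\chi)$. ∎

**Lemma A.4 (Slow drift is undetectable).** *Under Assumption 2.1, fix a row of the table, $0<\varepsilon<\lim c/6$, and a path from Lemma A.1. Put $N'=(1+\varepsilon)N$. Let $\bar\mu_i$ be the average of the path over the cell $((i-1-t_0)/N',(i-t_0)/N']$, and let $\mathbb M=\bigotimes\bar\mu_i$. The $\mathbb M$-probability of an alarm in a block tends to zero, uniformly over blocks and over detectors in the class.*

*Proof.* Fix a small $\delta>0$ and let $\ell=\lfloor\delta w\rfloor$. A block is covered by $O(1/\delta)$ runs of $\ell$ consecutive times. It suffices to treat the event $E$ of an alarm in one run. This event depends on $W=w+\ell-1$ observations, which we relabel $1,\dots,W$.

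Their cells span a time $W/N'\to0$, so the corresponding interval is slow or regular. By convexity, $H(\bar\mu_i,\bar\mu_{i+1})\le1/N'$. In the slow case the bound is $\varepsilon/N'$.

*Removing the order within windows.* For a two-window detector, $E$ is invariant under permutations within each of the *cores* $\{\ell,\dots,n\}$ and $\{n+\ell,\dots,w\}$. For the class $\mathcal C(w,\gamma)$ there are no cores. If $i$ lies in a core, let $\tilde\mu_i$ be the average of the $\bar\mu_j$ over that core and $u_i$ its midpoint. Otherwise let $\tilde\mu_i=\bar\mu_i$ and $u_i=i$. Put $\tilde{\mathbb M}=\bigotimes_{i\le W}\tilde\mu_i$. By Lemma A.3,
$$|\mathbb M(E)-\tilde{\mathbb M}(E)|=O(w/N)\to0.$$

*Comparison with an i.i.d. law.* Let $M$ be the average of the $\tilde\mu_i$, which is also the average of the $\bar\mu_i$. Put
$$r_i=\frac{d\tilde\mu_i}{dM},\qquad\Lambda=\sum_i\log r_i(Z_i),\qquad X=\sum_iM((r_i-1)^2).$$
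By Jensen's inequality, Lemma A.3(a) and (2),
$$X\le W^3/N^2\le(16+o(1))L/c^2,$$
with an extra factor $\varepsilon^2$ in the slow case. Under $\tilde{\mathbb M}$ we have $\mathbb E\Lambda\le X$. We also have $\operatorname{Var}\Lambda\le X=O(L)$, because $r\log^2r\le(r-1)^2$. In the slow case, the choice of $\varepsilon$ gives $\mathbb E\Lambda\le L/2$.

In the regular case, all densities $f_t$ on the interval are within a factor $1+o(1)$ of the density $f_M$ of $M$. So $r_i=1+o(1)$ uniformly, and $\mathbb E\Lambda\le(\frac12+o(1))X$. Also
$$\|(f_s-f_t)/f_M\|_{L^2(M)}\le(1+o(1))H(\mu_s,\mu_t)\le(1+o(1))|s-t|.$$
The laws $\tilde\mu_i$ and $\tilde\mu_j$ are averages of the path over intervals that are equal or disjoint. Averaging the last inequality gives $\|r_i-r_j\|_{L^2(M)}\le(1+o(1))|u_i-u_j|/N'$. Hence, with $\bar u$ the mean of the $u_i$,
$$X=\frac1{2W}\sum_{i,j}\|r_i-r_j\|^2_{L^2(M)}\le\frac{1+o(1)}{N'^2}\sum_i(u_i-\bar u)^2.$$
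Up to $O(\delta w^3)$, the last sum is $w^3/12$ without cores and $nmw/4$ with cores. In both cases it equals $(c^2+O(\delta))w^3$. By (2),
$$\mathbb E\Lambda\le(1+O(\delta)+o(1))\,L/(1+\varepsilon)^2.$$

For $\delta$ small and $w$ large, both cases give $\mathbb E\Lambda\le L/(1+\varepsilon)$. Put $L'=L/(1+\varepsilon/2)$. Chebyshev's inequality and (11) yield
$$\tilde{\mathbb M}(E)\le\tilde{\mathbb M}(\Lambda>L')+e^{L'}M^{\otimes W}(E)\le O(1/L)+2e^{L'-L}\to0.\qquad∎$$

**Lemma A.5 (Change of measure).** *Assume Assumption 2.1 and (6), and take detectors in $\mathcal C(w,\gamma)$. Let $\mathbb M=\bigotimes\bar\mu_i$, with $\bar\mu_i=P_i$ for $|i-t_0|>CN$. Suppose the $\mathbb M$-probability of an alarm in a block tends to zero uniformly over blocks. Then*
$$-\log\mathbb P(F)\le(1+o(1))\sum_{i\le t_0+d}\mathrm{KL}(\bar\mu_i\|P_i)+o(N).$$

*Proof.* We may assume that the sum is finite. Restrict all laws to the first $t_0+d$ coordinates. Let $B_j$ be the event of an alarm in block $j$ by time $t_0+d$, so that $F=\bigcap B_j^c$. Each $B_j$ shares variables only with its two neighbors, and each $Z_i$ affects at most two of these events.

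Apply (LL) to the $B_j$ in succession. It gives $\mathbb M(F)\ge\prod_j(1-2\mathbb M(B_j))$. All but $O(N/w)$ blocks see i.i.d. data and satisfy (11). Therefore
$$-\log\mathbb M(F)=O\big(N/w+(t_0+d)/\gamma\big)=o(N).$$

Let $\lambda_i$ now be the law of $Z_i$ under $\mathbb M(\cdot\mid F)$. By (LL), $\lambda_i\le(1+\eta)\bar\mu_i$ for all $i$, for some positive $\eta\to0$. So $\lambda_i=(1+\eta)\bar\mu_i-\eta\lambda_i'$, where $\lambda'_i$ is a probability measure with $\lambda_i'\le(1+1/\eta)\bar\mu_i$. Put $r_i=d\bar\mu_i/dP_i$. Jensen's inequality and $\bar\mu_i(1/r_i)\le1$ give
$$\lambda_i(\log r_i)\le(1+\eta)\mathrm{KL}(\bar\mu_i\|P_i)+\eta\log(1+1/\eta).$$
The left side is zero for all but $O(N)$ indices. The claim now follows from
$$-\log\mathbb P(F)\le\mathrm{KL}\big(\mathbb M(\cdot\mid F)\,\|\,\mathbb P\big)=-\log\mathbb M(F)+\sum_i\lambda_i(\log r_i).\qquad∎$$

### A.6 Proofs of the results in Section 4

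**Proof of Theorem 4.1.** For (i), we may assume $\mathcal A_x<\infty$. Take $\mathbb M$ from Lemma A.4. For large $w$, convexity gives
$$\sum_{i\le t_0+d}\mathrm{KL}(\bar\mu_i\|P_i)\le N'J_{d/N'}(\mu)\le(1+\varepsilon)N(\mathcal A_x+\varepsilon).$$
Apply Lemma A.5 and let $\varepsilon\to0$.

For (ii), Corollary 3.1 places the detector in its class, so (i) applies. By (2) and (5), Lemma A.2 gives the reverse inequality. ∎

**Proof of Corollary 4.1.** Let $\mu,\mu'$ have midpoint $\bar\mu$ and finite divergence from a law $\pi_\tau$. Pinsker's inequality gives
$$\mathrm{KL}(\mu\|\pi_\tau)+\mathrm{KL}(\mu'\|\pi_\tau)-2\mathrm{KL}(\bar\mu\|\pi_\tau)=\mathrm{KL}(\mu\|\bar\mu)+\mathrm{KL}(\mu'\|\bar\mu)\ge\mathrm{TV}(\mu,\mu')^2.\tag{12}$$
Midpoints of admissible paths are admissible, so (3) has at most one minimizer on $(-\infty,x)$. By Theorem 4.1(ii), every subsequential limit in the proof of Lemma A.2 is a minimizer. Thus $\mu^*$ exists, and $\mu^w\to\mu^*$ weakly.

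Integrate (12) for $\mu^w_\tau$ and $\mu^*_\tau$ over a compact interval $I'$ with $I\subset I'\subset(-\infty,x)$. Use (9) for the first term and lower semicontinuity for the midpoint. This gives
$$\limsup\int_I\mathrm{TV}(\mu^w_\tau,\mu^*_\tau)^2d\tau\le\mathcal A_x-\int_{I'}\mathrm{KL}(\mu_\tau^*\|\pi_\tau)\,d\tau.$$
Let $I'$ increase to $(-\infty,x)$. ∎

**Proof of Proposition 4.1.** For any independent stream, summation by parts and (P) give, on each block,
$$\mathbb P\big(\max_t\|\hat\Delta_t-\mathbb E\hat\Delta_t\|_{\mathcal H_k}>y/\sqrt w\big)\le2e^{-y^2/C}.\tag{13}$$
As in Corollary 3.1, this shows that a large constant $\kappa$ meets the ARL constraint.

Let $N''=2N\|\Delta\|_{\mathcal H_k}/\sqrt\kappa$, which is positive by Assumption 2.2. Put $y_i=\min\{1,(i-t_0)_+/N''\}$ and $\bar\mu_i=(1-y_i)P+y_iQ$. Under $\bigotimes\bar\mu_i$, (8) and (2) give
$$\|\mathbb E\hat\Delta_t\|_{\mathcal H_k}\le(\tfrac12+o(1))\sqrt{2\kappa L/w}.$$
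By (13), block alarm probabilities tend to zero. By convexity, $\sum_i\mathrm{KL}(\bar\mu_i\|P_i)\le\frac12N''\,\mathrm{KL}(P\|Q)$. Lemma A.5 gives the stated bound.

In the example, $\mathrm{KL}(P\|Q_j)$ and $H(P,Q_j)$ do not depend on $j$. Bessel's inequality for the bounded map $z\mapsto k(\cdot,z)$ gives $\|\Delta\|_{\mathcal H_k}\to0$. Proposition 2.1(a) completes the proof. ∎

**Proof of Theorem 4.2.** For the first claim, assume $\mathcal A_x<\infty$. Average a path from Lemma A.1 over cells of length $1/N$, and let $\mathbb M$ be the resulting product law. Consecutive marginals are within distance $1/N$, so $\mathbb M(F)\ge1-\alpha$. Data processing gives
$$(1-\alpha)\log\frac1{\mathbb P(F)}-\log2\le NJ_{d/N}(\mu)\le N(\mathcal A_x+\varepsilon+o(1)).$$
Let $\varepsilon\to0$.

For the second claim, set $L=\log(\Gamma/\alpha)$, $w=\lceil N^{3/4}L^{1/4}\rceil$ and $\gamma=we^L$. Then Assumption 2.1 holds, $w/N\to0$, and $\sqrt{L/w}=o(w/N)$. Let $\rho\to0$ slowly enough that (4) holds and $w/N\le\rho^2$. Use linear weights and the threshold defined by
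$$\sqrt{2\nu}=(1+\sqrt\rho)\big(cw/N+\sqrt{2L/w}\big).$$
By Theorem 3.1 and a union bound, every stream with $H(\mu_i,\mu_{i+1})\le1/N$ has $\mathbb P(T\le\Gamma)\le\Gamma e^{-L}=\alpha$ for large $N$. Since $\sqrt{2\nu}\sim cw/N$, Lemma A.2 gives the matching exponent. ∎
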